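# A Sharp, Dimension-Free Characterization of the Near-Maximizers in Bilinear Programming with Applications to Asynchronous Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a linear form under the constraints $\lambda_i\ge0$ and $\lambda_i(1+(M\Lambda)_i)\le1$, where $M$ is a non-negative matrix. This program governs the stepsizes of asynchronous gradient descent (AGD). A recent necessity theorem places each of its exact maximizers at one of $2^d$ vertices. We prove a quantitative version: every feasible point with relative optimality gap at most $\varepsilon$ is within relative weighted $\ell_1$ distance $5\varepsilon^{1/3}$ of a vertex with relative gap at most $2\varepsilon$. The constants do not depend on the dimension, the matrix or the objective, and one linear program identifies the vertex. The distance bound is optimal up to a factor of 30 for every $\varepsilon$, and any larger exponent requires a constant exponential in $d$.

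We also give a necessary and sufficient condition for local optimality, and we replace the known approximation factor 2 of Ringmaster AGD by the optimal factor $1.4352\ldots$

## 1 Introduction

Large models are trained on many machines, which rarely run at the same speed. Asynchronous methods (Recht et al., 2011) keep every machine busy by applying gradients as they arrive. These gradients are stale, so the stepsizes must account for the delays.

The manuscript of Anonymous (n.d.), cited below as [A], turns the choice of stepsizes into a bilinear program. Its main theorem says that at a global maximizer, each variable either vanishes or saturates its own constraint. In terms of AGD, an optimal schedule discards some gradients and gives each of the others the largest step that its constraint allows.

That theorem says nothing about a schedule that is only nearly optimal, which is what a numerical solver usually returns. Compactness gives a stability statement for each fixed instance, but with no rate and no control across instances. Such control matters here, because the dimension is the number of iterations and the entries of the matrix grow with the delays. We determine how far a near-maximizer can be from a vertex, uniformly over all instances.

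### 1.1 Our Contributions

♠ **A Dimension-Free Necessity Theorem.** Every $\varepsilon$-optimal point is within relative distance $5\varepsilon^{1/3}$ of a $2\varepsilon$-optimal vertex (Theorem 4.1). The main theorem of [A] is the case $\varepsilon=0$, and our proof does not use it.

♣ **Optimality of the Exponent.** A matching lower bound holds even for strictly upper triangular matrices and the all-ones objective. Allowing a constant that is subexponential in $d$ does not improve the exponent (Theorem 4.2).

♦ **An Exact Test for Local Maximizers.** Local optimality is decided by the signs of the solution of one linear system (Theorem 4.4).

♥ **The Optimal Factor for Ringmaster AGD.** We lower the factor 2 of [A, Theorem 5.5] to its best possible value (Theorem 5.2).

## 2 Related Works

### 2.1 Asynchronous Gradient Descent (AGD)

Koloskova et al. (2022) and Mishchenko et al. (2022) analyze asynchronous SGD under arbitrary delays. Maranjyan et al. (2025) obtain optimal time complexity with Ringmaster ASGD, which discards gradients that are too stale. The stepsize program, the parametrization of its feasible region by a cube, and the comparison with Ringmaster AGD are due to [A], the closest earlier work.

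### 2.2 Reverse Convex Programs and Error Bounds

Our program is reverse convex. For such programs, Hillestad & Jacobsen (1980) study basic solutions and the convex hull of the feasible region. Bansal & Jacobsen (1975) characterize local maxima in a related class. Replacing the constraints by an inner linearization, as we do in Lemma 3.3, goes back to Rosen (1966) and Meyer (1970).

Bounds on a distance in terms of a residual are known as error bounds. The linear bounds of Hoffman (1952) and Burke & Ferris (1993) have constants that depend on the instance. For general polynomial systems, Li et al. (2015) give Hölder bounds whose exponents also depend on the dimension. We know of no earlier bound for the present program that is uniform over instances.

## 3 Near-Maximizers in Bilinear Programs

### 3.1 The Optimization Problem

Let $M\in\mathbb R^{d\times d}$ have non-negative entries and let $\mathbf a\in\mathbb R^d$. Put $H_i(\Lambda):=\lambda_i(1+(M\Lambda)_i)$ and consider
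$$
(\mathscr P_d):\qquad v^*:=\max_{\Lambda\in\mathscr F}\ \langle\mathbf a\mid\Lambda\rangle,\qquad \mathscr F:=\{\Lambda\in\mathbb R_+^d: H_i(\Lambda)\le1\text{ for all }i\}.
$$
A point $\Lambda\in\mathscr F$ is *$\varepsilon$-optimal* if $\langle\mathbf a\mid\Lambda\rangle\ge(1-\varepsilon)v^*$. We measure distances by
$$\|x\|_{\mathbf a}:=\sum_i|a_i|\,|x_i|,$$
which has the same scale as the objective. We write $x_+:=\max\{x,0\}$.

### 3.2 The Known Necessity Result

**Lemma 3.1** (Cube Parametrization; [A, Lemmas 3.5 and 3.6]). *The map $H=(H_1,\dots,H_d)$ is a $C^\infty$-diffeomorphism from $\mathscr F$ onto $[0,1]^d$. In particular, its Jacobian is invertible on $\mathscr F$.*

Let $\Psi:=H^{-1}$. The points of $\mathcal V:=\Psi(\{0,1\}^d)$ are called *vertices*. The vertex $\Psi(\mathbf 1_T)$ has support $T$.

The main result of [A], its Theorem 4.4, states that *if all $a_i\ne0$, then every global maximizer of $(\mathscr P_d)$ belongs to $\mathcal V$.*

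### 3.3 Geometry Around a Feasible Point

Fix $\Lambda\in\mathscr F$ and let $I:=\{i:a_i>0,\ \lambda_i>0\}$. For $y\in\mathbb R_+^I$, let $\Lambda[y]$ have coordinates $\lambda_iy_i$ on $I$ and $0$ elsewhere. Lowering coordinates preserves feasibility, so $\bar\Lambda:=\Lambda[\mathbf 1]$ is feasible. For $i,j\in I$ define
$$
c_i:=a_i\lambda_i,\qquad P_{ij}:=\frac{M_{ij}\lambda_j}{1+(M\bar\Lambda)_i},\qquad b_i(y):=1+\sum_{j\in I}P_{ij}(y_j-1).
$$
The matrix $P$ is non-negative with row sums less than 1, so $b_i(y)>0$. The *gap* of $\bar\Lambda$ and the *gain* of $y$ are
$$
\eta:=v^*-\sum_{i\in I}c_i,\qquad g(y):=\sum_{i\in I}c_i(y_i-1).
$$
Whenever $\Lambda[y]$ is feasible,
$$-v^*\le g(y)\le\eta.\tag{1}$$

**Lemma 3.2** (Multiplicative Coordinates).

1. *If $y\ge0$ and $y_ib_i(y)\le1$ for all $i\in I$, then $\Lambda[y]\in\mathscr F$.*
2. *For $T\subseteq I$ we have $\Psi(\mathbf 1_T)=\Lambda[y]$, where $y_i=0$ for $i\notin T$ and $y_ib_i(y)\ge1$ for $i\in T$.*

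*Proof.* For $i\in I$ we have $H_i(\Lambda[y])=H_i(\bar\Lambda)\,y_ib_i(y)$ and $0<H_i(\bar\Lambda)\le1$. Both claims follow. □

### 3.4 Some Key Lemmas

The three lemmas below are proved in Appendix A. Let $(\mu,e)$ solve the linear program
$$
\text{minimize }\sum_{i\in I}e_i\quad\text{subject to}\quad \mu+P^\top\mu=c+e,\qquad\mu,e\in\mathbb R_+^I.\tag{2}
$$
The program is feasible (take $\mu=c$) and bounded below. Define the *margin* of coordinate $i$ by
$$r_i:=(\mu_i-e_i)_+/c_i.$$
Informally, $r_i$ is the fraction of the value of coordinate $i$ that remains after paying for its effect on the constraints.

**Lemma 3.3** (Gain of a Vertex). *Let $T\subseteq\{i\in I:r_i>0\}$ and write $\Psi(\mathbf 1_T)=\Lambda[y]$. Then*
$$
g(y)+\eta\ \ge\ \sum_{i\in T}c_ir_i\frac{(y_i-1)^2}{y_i}-2\sum_{i\in I\setminus T}c_ir_i.\tag{3}
$$

Inequality (3) controls the coordinates with large margins. The main task is to show that small margins carry little weight. We apply (3) to every set $T=\{r_i>\theta\}$, which produces the kernel
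$$h(r,\theta):=\theta-2r+2\sqrt{r\,(r-\theta)_+}.$$
This kernel changes sign, but a suitable average over $\theta$ cancels its negative part exactly. The identity is a form of Abel's classical inversion formula (see Gorenflo & Vessella, 1991).

**Lemma 3.4** (An Averaging Identity). *For $s>0$, let $\nu_s$ be the law of $s/\cos^2\phi$, where $\phi$ has density $\frac4\pi\cos^2\phi$ on $(0,\pi/2)$. For all $r\ge0$,*
$$
\int h(r,\theta)\,d\nu_s(\theta)=2(s-r)_+,\qquad\int(\theta-1)_+\,d\nu_s(\theta)\le\tfrac{10}9s^{3/2}.
$$

**Lemma 3.5** (Small Margins Carry Little Weight). *If $v^*=1$, then for all $s>0$,*
$$\sum_{i\in I}c_i(s-r_i)_+\le\eta+\tfrac59s^{3/2}.$$

## 4 Main Results

### 4.1 Every Near-Optimal Solution Is Nearly a Vertex

**Theorem 4.1** (Dimension-Free Necessity; Proof in Appendix B.1). *Consider any instance of $(\mathscr P_d)$ with $v^*>0$. Let $\varepsilon\in[0,1]$ and let $\Lambda$ be $\varepsilon$-optimal. Then the vertex $Z:=\Psi(\mathbf 1_T)$ with $T:=\{i\in I:r_i>0\}$ satisfies*
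$$
\|\Lambda-Z\|_{\mathbf a}\le5\,\varepsilon^{1/3}\,v^*\qquad\text{and}\qquad\langle\mathbf a\mid Z\rangle\ge(1-2\varepsilon)\,v^*.
$$

If all $a_i\neq0$ and $\varepsilon=0$, we get $\Lambda=Z$, which is the theorem of [A]. (The excluded case $v^*=0$ is trivial: then all $a_i<0$ and the only maximizer is $0$.) The set $T$ comes from the linear program (2), which requires no knowledge of $v^*$ or $\varepsilon$.

One cannot require $Z$ to be exactly optimal. Some instances have two optimal vertices [A, Lemma I.1]. A small perturbation of $\mathbf a$ then leaves one of them nearly optimal but far from the maximizer.

**Theorem 4.2** (Optimality of the Exponent; Proof in Appendix B.2).

1. *For every $\varepsilon\in(0,1]$ there is an instance with $\mathbf a=\mathbf 1$ and $M$ strictly upper triangular, and an $\varepsilon$-optimal point $\Lambda$, such that*
$$\min_{Z\in\mathcal V}\|\Lambda-Z\|_{\mathbf a}\ge\tfrac16\varepsilon^{1/3}v^*.$$
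2. *For every $\beta>1/3$ there is $c_\beta>0$ with the following property. In every large enough dimension $d$, there are an instance with $\mathbf a>0$, a number $\varepsilon\in(0,1]$ and an $\varepsilon$-optimal point $\Lambda$ such that*
$$\min_{Z\in\mathcal V}\|\Lambda-Z\|_{\mathbf a}\ge \exp(c_\beta d)\,\varepsilon^\beta v^*.$$

*Remark 4.3* (Concave Constraints). Theorem 4.1 also holds for constraints $\lambda_iq_i(\Lambda)\le1$, where each $q_i:\mathbb R_+^d\to[1,\infty)$ is continuous, concave and non-decreasing. A vertex is now a feasible point at which each variable vanishes or saturates its constraint. Brouwer's theorem gives a vertex with any prescribed support.

In the definition of $P$, use a supergradient at $\bar\Lambda$ of $q_i$ restricted to $\mathbb R_+^I$ in place of the $i$-th row of $M$, and use $q_i(\bar\Lambda)$ as the denominator. Concavity gives $b_i(y)\ge q_i(\Lambda[y])/q_i(\bar\Lambda)>0$. Hence both parts of Lemma 3.2 still hold, and the rest of the proof is unchanged.

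### 4.2 Characterizing the Local Maximizers

**Theorem 4.4** (Local Maximizers; Proof in Appendix B.3). *Assume all $a_i\ne0$. Let $\Lambda\in\mathscr F$ and $w=H(\Lambda)$, and let $\xi$ solve $\nabla H(\Lambda)^\top\xi=\mathbf a$. Then $\Lambda$ is a local maximizer if and only if, for every $i$,*
$$(w_i=1\text{ and }\xi_i>0)\quad\text{or}\quad(w_i=0\text{ and }\xi_i<0).$$

Thus strict complementarity holds automatically, and the objective decreases at a linear rate around each local maximizer. The cube root in Theorem 4.1 arises only because the bound is uniform over instances.

## 5 Application to Asynchronous GD

### 5.1 The Stepsize Program

AGD minimizes an $L$-smooth function $f$ by the iteration $x^{k+1}=x^k-\gamma_k\nabla f(x^{k-\delta^k})$, with integer delays $0\le\delta^k\le k$. Let $M_k:=\{j\le K:j-\delta^j\le k<j\}$ and $\Gamma(\gamma):=\sum_{k=0}^K\gamma_k$. By [A, Theorem 5.4], if a non-zero schedule $\gamma\ge0$ satisfies
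$$
L\gamma_k\Big(1+2L\sum_{j\in M_k}\delta^j\gamma_j\Big)\le1\qquad(0\le k\le K),\tag{4}
$$
then $\min_{k\le K}\|\nabla f(x^k)\|^2\le2(f(x^0)-\inf f)/\Gamma(\gamma)$. Applying Theorem 4.1 to $\Lambda=L\gamma$ and $\mathbf a=\mathbf 1$ gives the following.

**Corollary 5.1** (Near-Optimal Schedules). *Let $\Gamma^*$ be the maximum of $\Gamma$ under (4). Let $\gamma\geq0$ satisfy (4) and $\Gamma(\gamma)\ge(1-\varepsilon)\Gamma^*$, where $\varepsilon\in[0,1]$. There is a schedule $\gamma'\geq0$ satisfying (4), in which each step is zero or makes its constraint tight, such that*
$$\sum_k|\gamma_k-\gamma_k'|\le5\varepsilon^{1/3}\Gamma^*,\qquad\Gamma(\gamma')\ge(1-2\varepsilon)\Gamma^*.$$

The constants are independent of the horizon, the delays and the number of workers.

### 5.2 The Exact Approximation Factor of Ringmaster AGD

The convergence guarantee remains valid when the coefficient $\delta^j$ in (4) is replaced by the *effective delay*
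$$\widetilde\delta^j:=|\{k:j-\delta^j\le k<j,\ \gamma_k>0\}|$$
[A, Theorem G.13]. Call a schedule *admissible* if it satisfies these weaker constraints. Ringmaster AGD with threshold 1 takes $\gamma_k^{(R)}=1/L$ when its own effective delay at time $k$ is zero, and $\gamma_k^{(R)}=0$ otherwise.

**Theorem 5.2** (Optimal Factor; Proof in Appendix C). *For every horizon, every delay sequence and every admissible schedule $\gamma$,*
$$
\Gamma(\gamma)<C_\star\,\Gamma(\gamma^{(R)}),\qquad C_\star:=1+\frac1{\sqrt2}\arcsin\frac1{\sqrt3}=1.4352\ldots
$$
*No smaller constant has this property.*

The proof uses the block decomposition and the recurrence of [A, Appendix G.11]. A footnote there announces, without proof, that the associated sums converge to this number. We prove the convergence and show that the limit bounds every finite sum.

## 6 Conclusion

The worst-case relative distance from an $\varepsilon$-optimal point of $(\mathscr P_d)$ to the vertices lies between $\frac16\varepsilon^{1/3}$ and $5\varepsilon^{1/3}$. The discard-or-saturate structure of optimal AGD schedules therefore persists under approximate optimization, at a rate that does not deteriorate with the horizon. We have not determined the best constant, or whether matrices that come from delay sequences admit a better exponent.

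## A Proofs of the Key Lemmas

### A.1 Proof of Lemma 3.3

Program (2) is the dual of
$$\max\{\langle c\mid u\rangle:\ u+Pu\le0,\ u\ge-\mathbf 1\}.$$
If $u$ is feasible here, then $y'=\mathbf 1+u$ is non-negative and $y'_i+b_i(y')\le2$. The AM–GM inequality gives $y'_ib_i(y')\le1$. By Lemma 3.2 and (1), $\langle c\mid u\rangle=g(y')\le\eta$. Strong duality therefore gives
$$\sum_{i\in I}e_i\le\eta.\tag{5}$$
The relation $c=\mu+P^\top\mu-e$ yields, for every $y$,
$$
g(y)=\sum_{i\in I}\Big[\mu_i\big(y_i+b_i(y)-2\big)-e_i(y_i-1)\Big].\tag{6}
$$
Now take $y$ as in the lemma.

- If $i\in T$, then $\mu_i=c_ir_i+e_i$ and $b_i(y)\ge1/y_i$. The $i$-th term of (6) equals
$$c_ir_i\big(y_i+b_i(y)-2\big)+e_i\big(b_i(y)-1\big)\ \ge\ c_ir_i\frac{(y_i-1)^2}{y_i}-e_i.$$
- If $i\notin T$, then $y_i=0$ and $\mu_i\le c_ir_i+e_i$. The $i$-th term is at least $-2\mu_i+e_i\ge-2c_ir_i-e_i$.

Summing these bounds and using (5) proves (3). □

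### A.2 Proof of Lemma 3.4

The measure $\nu_s$ has mass 1 and mean $2s$. For $r>0$, the substitution $x=\sin\phi$ gives
$$
\int\sqrt{(r-\theta)_+}\,d\nu_s=\frac4\pi\int_0^1\sqrt{(r-s-rx^2)_+}\,dx=\frac{(r-s)_+}{\sqrt r}.
$$
Hence $\int h\,d\nu_s=2s-2r+2(r-s)_+=2(s-r)_+$. For $r=0$, the identity is the formula for the mean.

The second integral equals $\frac4\pi\int_0^{\pi/2}(s-\cos^2\phi)_+\,d\phi$. For $s\le1$, the substitution $\cos\phi=\sqrt s\,x$ turns it into
$$
\frac4\pi s^{3/2}\int_0^1\frac{1-x^2}{\sqrt{1-sx^2}}\,dx\le\frac4\pi s^{3/2}\int_0^1\sqrt{1-x^2}\,dx=s^{3/2}.
$$
For $s\ge1$ it equals $2s-1$. The ratio $(2s-1)/s^{3/2}$ is largest at $s=3/2$, where it is $2(2/3)^{3/2}<10/9$. □

### A.3 Proof of Lemma 3.5

Fix $\theta>0$. Apply (3) with $T=\{i:r_i>\theta\}$, and subtract $\theta g(y)=\theta\sum_ic_i(y_i-1)$ from both sides. On the right, the coefficient of $c_i$ for $i\notin T$ is $\theta-2r_i=h(r_i,\theta)$. For $i\in T$ it is
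$$
(r_i-\theta)y_i+\frac{r_i}{y_i}+\theta-2r_i\ \ge\ h(r_i,\theta),
$$
by AM–GM. Using (1) with $v^*=1$, we obtain
$$
\sum_{i\in I}c_i\,h(r_i,\theta)\le\eta+(1-\theta)g(y)\le2\eta+(\theta-1)_+.
$$
The margins do not depend on $\theta$. Integrate the outer inequality against $\nu_s$, apply Lemma 3.4, and divide by 2. □

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Rescale $\mathbf a$ so that $v^*=1$. Passing from $\Lambda$ to $\bar\Lambda$ only removes coordinates with $a_i\le0$, so
$$
\|\Lambda-\bar\Lambda\|_{\mathbf a}=\langle\mathbf a\mid\bar\Lambda-\Lambda\rangle\le\varepsilon-\eta.\tag{7}
$$
In particular, $0\le\eta\le\varepsilon$.

**The value of $Z$.** Write $Z=\Lambda[y]$. The margins vanish on $I\setminus T$, so (3) and (1) give
$$
0\le\sum_{i\in T}c_ir_i\frac{(y_i-1)^2}{y_i}\le g(y)+\eta\le2\eta.\tag{8}
$$
Thus $\langle\mathbf a\mid Z\rangle=1-\eta+g(y)\ge1-2\eta\ge1-2\varepsilon$.

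**The distance to $Z$.** Put $x_i:=(1-y_i)_+\in[0,1]$ and $X:=\sum_{i\in I}c_ix_i\le1$. Since $|y_i-1|=(y_i-1)+2x_i$, inequalities (7) and (1) give
$$
\|\Lambda-Z\|_{\mathbf a}\le\varepsilon-\eta+g(y)+2X\le\varepsilon+2X.\tag{9}
$$
For $i\in T$ we have $x_i^2\le(y_i-1)^2/y_i$. Hence (8) implies $\sum_{i\in I}c_ir_ix_i^2\le2\varepsilon$.

For $t>0$ and $r\ge0$,
$$
\max_{0\le x\le1}\Big(x-\frac{rx^2}{2t}\Big)=\int_t^\infty(s-r)_+\,\frac t{s^3}\,ds.
$$
Indeed, both sides equal $1-r/(2t)$ when $r\le t$, and $t/(2r)$ when $r\ge t$. Apply this with $r=r_i$, multiply by $c_i$, sum over $i$, and use Lemma 3.5:
$$
X\le\frac\varepsilon t+\int_t^\infty\Big(\varepsilon+\frac59s^{3/2}\Big)\frac t{s^3}\,ds=\frac{3\varepsilon}{2t}+\frac{10}9\sqrt t.
$$
We finish with (9) in three cases.

- If $\varepsilon=0$, let $t\to0$ to get $X=0$.
- If $0<\varepsilon\le1/8$, take $t=2\varepsilon^{2/3}$. Then $2X\le(\frac32+\frac{20\sqrt2}9)\varepsilon^{1/3}\le\frac{19}4\varepsilon^{1/3}$, and $\varepsilon\le\frac14\varepsilon^{1/3}$.
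- If $1/8\le\varepsilon\le1$, then $2X\le2\le4\varepsilon^{1/3}$, and $\varepsilon\le\varepsilon^{1/3}$.

In each case $\varepsilon+2X\le5\varepsilon^{1/3}$. □

### B.2 Proof of Theorem 4.2

**Part 1.** Divide the variables into groups $G_1,\dots,G_n$ with $|G_i|=n+i$. For $p\in G_i$ and $q\in G_j$, let $M_{pq}=1/(n+j)$ if $j<i$, and $M_{pq}=0$ otherwise. Listing the groups in decreasing order makes $M$ strictly upper triangular. Let $\mathbf a=\mathbf 1$.

*The optimal value.* For $\Lambda\in\mathscr F$, let $x_i$ and $\bar w_i$ be the averages of $\lambda_p$ and $H_p(\Lambda)$ over $G_i$. Put
$$Y_i:=1+\sum_{j\le i}x_j,\qquad N_i:=\sum_{j\le i}\bar w_j.$$
Then $x_iY_{i-1}=\bar w_i$, so $Y_i^2=1+2N_i+\sum_{j\le i}x_j^2$. Since $0\le x_j\le1$, we get $2N_i\le Y_i^2\le2N_i+Y_i$, and therefore
$$\sqrt{2N_i}\le Y_i\le\sqrt{2N_i}+1.\tag{10}$$
Summation by parts gives $\langle\mathbf 1\mid\Lambda\rangle=\sum_i(n+i)x_i=2nY_n-n-\sum_{i=0}^{n-1}Y_i$. With $\sigma:=\sqrt2\,n^{3/2}$, it follows that, uniformly on $\mathscr F$,
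$$
\frac{\langle\mathbf 1\mid\Lambda\rangle}\sigma=2\sqrt{\frac{N_n}n}-\frac1n\sum_{i=0}^{n-1}\sqrt{\frac{N_i}n}+O(n^{-1/2}).\tag{11}
$$
Let $s=N_n/n\in[0,1]$. Since $\bar w_j\le1$, we have $N_i/n\ge(s-1+i/n)_+$. So (11) is at most $Q(s)+O(n^{-1/2})$, where
$$
Q(s):=2\sqrt s-\tfrac23s^{3/2}=\tfrac43-\tfrac23(1-\sqrt s)^2(2+\sqrt s).
$$
Note that $\frac43-\frac43(1-s)^2\le Q(s)\le\frac43$. At $\Psi(\mathbf 1)$, expression (11) tends to $4/3$. Hence $v^*/\sigma\to4/3$ as $n\to\infty$.

*A near-optimal point.* Let $\theta=\varepsilon^{2/3}$ and $k=\lfloor\theta n\rfloor$. Take $\Lambda=\Psi(w)$, where $w=1/4$ on $G_1\cup\dots\cup G_k$ and $w=1$ elsewhere. Then (11) tends to
$$
2\sqrt{1-\tfrac{3\theta}4}-\int_0^\theta\sqrt{\tfrac t4}\,dt-\int_\theta^1\sqrt{t-\tfrac{3\theta}4}\,dt=Q\big(1-\tfrac{3\theta}4\big)-\tfrac14\theta^{3/2}.
$$
The limiting relative gap is at most $\frac9{16}\theta^2+\frac3{16}\theta^{3/2}\le\frac34\varepsilon$. Thus $\Lambda$ is $\varepsilon$-optimal for large $n$.

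*Its distance to the vertices.* From now on $x_i$ and $Y_i$ refer to this $\Lambda$. Let $Z\in\mathcal V$ and $D:=\|\Lambda-Z\|_1/n$. Each group has at least $n$ members, so $Y_i(Z)\le Y_i+D$.

Suppose $i\le k$ and $Y_{i-1}\ge D$. For $p\in G_i$ we have $\lambda_p=x_i=1/(4Y_{i-1})$, whereas
$$z_p=0\quad\text{or}\quad z_p=\frac1{Y_{i-1}(Z)}\ge\frac1{2Y_{i-1}}=2x_i.$$
So this group contributes at least $x_i$ to $D$.

The remaining indices $i\le k$ form an initial segment. If it is non-empty and ends at $i_0$, its $x_i$ sum to $Y_{i_0}-1\le Y_{i_0-1}<D$. Consequently $D\ge(Y_k-1)-D$, and (10) gives $D\ge(\sqrt{k/2}-1)/2$. This bound does not depend on $Z$, so
$$
\liminf_{n\to\infty}\ \min_{Z\in\mathcal V}\frac{\|\Lambda-Z\|_1}{v^*}\ge\frac3{16}\sqrt\theta>\frac16\varepsilon^{1/3}.
$$

**Part 2.** Choose $\alpha\in(0,1/2)$ with $\beta(1+\alpha)>1/2$. All implicit constants below depend only on $\alpha$.

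*A property of the kernel.* The kernel $h$ is homogeneous of degree one. For $r\ge\theta$ it equals $-(\sqrt r-\sqrt{r-\theta})^2\le0$. For all $r>0$,
$$|h(r,\theta)|\le\min\{\theta,\theta^2/r\}.\tag{12}$$
So $\psi(x):=\exp(\alpha x)\,h(\exp x,1)$ is continuous and decays exponentially at both ends. Since $\alpha<1/2$, the moment $\int\theta^{1+\alpha}d\nu_1$ is finite. Multiply the identity of Lemma 3.4, with $s=1$, by $r^{\alpha-1}$ and integrate over $r>0$. Fubini's theorem gives
$$
\Big(\int\theta^{1+\alpha}d\nu_1\Big)\Big(\int_{\mathbb R}\psi\Big)=2\int_0^1(1-r)r^{\alpha-1}dr>0.
$$
As $\kappa\to0$, the Riemann sums $\kappa\sum_{n\ge0}\psi(x+n\kappa)$ converge to $\int_x^\infty\psi$, uniformly in $x$. We may therefore fix $\kappa,B>0$ such that
$$\sum_{n\ge0}\psi(x+n\kappa)>0\qquad\text{for all }x\le-B.\tag{13}$$

Put $t_i:=\exp(-(d-i)\kappa)$ for $1\le i\le d$, and let $t_0:=0$ and $\tau:=t_1$. For $0<\theta\le1$, define
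$$
G(\theta):=\sum_{i=1}^dt_i^\alpha h(t_i,\theta)=\theta^{1+\alpha}\sum_{n=0}^{d-1}\psi\big(\log(\tau/\theta)+n\kappa\big),
$$
and set $G(0)=0$. The omitted terms with $n\ge d$ are non-positive, so (13) gives $G(\theta)>0$ for $\theta\ge\tau\exp B$. For $\theta\le\tau\exp B$, (12) gives
$$|G(\theta)|\le\theta^2\sum_it_i^{\alpha-1}=O(\tau^{1+\alpha}).$$

*The instance.* Let $m_i:=t_i-t_{i-1}$ and $\rho:=\tau^2$. Set $M_{ij}=m_j/(2\rho^2)$ for $j<i$, $M_{ii}=m_i/(4\rho^2)$, and $M_{ij}=0$ for $j>i$. Let
$$
p_j:=\sum_{i=1}^dt_i^\alpha-\sum_{i=j}^dt_i^{\alpha+1/2},\qquad a_j:=\frac{p_jm_j}{2\rho}.
$$
For $d\ge2$ we have $p_j\ge t_{d-1}^\alpha(1-\sqrt{t_{d-1}})$, a positive constant.

For $\Lambda=\Psi(w)$, put $x_i:=m_i\lambda_i/(2\rho)$ and $Y_i:=\rho+\sum_{j\le i}x_j$. Expanding gives $Y_i^2-Y_{i-1}^2=m_iw_i$. Hence $Y_i=\sqrt{\rho^2+W_i}$, where $W_i:=\sum_{j\le i}m_jw_j$, and
$$
\langle\mathbf a\mid\Lambda\rangle=\sum_jp_jx_j=\sum_it_i^\alpha\big(\sqrt{W_d}-\sqrt{t_iW_i}\big)+O(\tau^2).
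$$
Let $\theta:=1-W_d$ and $v_0:=\sum_it_i^\alpha(1-t_i)=\Theta(1)$. Since $W_i\ge(t_i-\theta)_+$,
$$
\langle\mathbf a\mid\Lambda\rangle\le v_0+\Big(\sqrt{1-\theta}-1+\frac\theta2\Big)\sum_it_i^\alpha-\frac{G(\theta)}2+O(\tau^2).\tag{14}
$$
The expression in parentheses is non-positive, so $v^*\le v_0+O(\tau^{1+\alpha})$.

Now take $w=(1/4,1,\dots,1)$. Then $\theta=3\tau/4$ and $W_i=t_i-\theta$ for all $i\ge1$, so (14) is an equality. The value of this point is $v_0+O(\tau^{1+\alpha})$. Thus $v^*=\Theta(1)$, and the point is $\varepsilon$-optimal with $\varepsilon=C\tau^{1+\alpha}$ for a constant $C$ and all large $d$.

This point has $x_1=\sqrt\tau/2+O(\tau^2)$. Every vertex has $x_1=0$ or $x_1=\sqrt\tau+O(\tau^2)$. Therefore
$$
\min_{Z\in\mathcal V}\frac{\|\Lambda-Z\|_{\mathbf a}}{\varepsilon^\beta v^*}=\Omega\big(\tau^{1/2-\beta(1+\alpha)}\big),
$$
which grows exponentially in $d$. □

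### B.3 Proof of Theorem 4.4

By Lemma 3.1, $\Lambda$ is a local maximizer exactly when $w$ is a local maximizer of $\varphi:=\langle\mathbf a\mid\Psi(\cdot)\rangle$ on the cube. Moreover, $\nabla\varphi(w)=\xi$. Under the stated sign conditions, for $w'$ in the cube,
$$\varphi(w')-\varphi(w)=-\sum_i|\xi_i|\,|w_i'-w_i|+o(\|w'-w\|),$$
which proves sufficiency.

Conversely, let $\Lambda$ be a local maximizer. First-order optimality gives $\xi_i\ge0$ if $w_i>0$, and $\xi_i\le0$ if $w_i<1$. It remains to show that no $\xi_i$ vanishes. Write $q_i:=1+(M\Lambda)_i$, so that $\nabla H(\Lambda)_{ij}=q_i\mathbf 1_{i=j}+\lambda_iM_{ij}$.

**Indices in the support.** If $\lambda_i>0$ then $a_i>0$, since otherwise lowering $\lambda_i$ would improve the objective. So $I$ is the support of $\Lambda$. For $i\in I$, set $\mu_i:=w_i\xi_i\ge0$. Multiplying the $j$-th equation of $\nabla H(\Lambda)^\top\xi=\mathbf a$ by $\lambda_j$ gives $\mu+P^\top\mu=c$. Hence (6) holds with this $\mu$ and $e=0$.

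Suppose $S:=\{i\in I:\mu_i=0\}$ is non-empty. Let $p<1$ be the largest row sum of $P$, and let $0<t<1-p$. For $y\in[1-t,1+t]^I$,
$$|1/b_i(y)-1|\le\frac{pt}{1-pt}\le t.$$
By Brouwer's theorem, this box contains a point $y$ with $y_i=1-t$ on $S$ and $y_i=1/b_i(y)$ on $I\setminus S$. The same bound shows $y_ib_i(y)\le1$ on $S$, so $\Lambda[y]$ is feasible. By (6),
$$g(y)=\sum_{i\in I\setminus S}\mu_i\frac{(y_i-1)^2}{y_i}\ge0.$$
If this sum were zero, then $y_i=1$ on $I\setminus S$, and the definition of $g$ would give $g(y)=-t\sum_{i\in S}c_i<0$. So $g(y)>0$ for arbitrarily small $t$, contradicting local optimality.

Hence $\xi_i>0$ and $w_i=1$ on $I$. In particular, every local maximizer lies in the finite set $\mathcal V$.

**Indices outside the support.** Suppose $j\notin I$ and $\xi_j=0$. Let $v$ be the $j$-th column of $\nabla H(\Lambda)^{-1}$. Then $\langle\mathbf a\mid v\rangle=\xi_j=0$ and $v_j=1/q_j>0$, while $v_i=0$ for the other $i\notin I$.

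For $i\in I$ we have $q_iv_i+\lambda_i(Mv)_i=0$. As in [A, Lemma E.5], this gives
$$H_i(\Lambda+tv)=1-t^2q_iv_i^2/\lambda_i\le1.$$
For all small $t>0$, the point $\Lambda+tv$ is therefore feasible and has the same value as $\Lambda$. Each such point is a local maximizer, which contradicts the finiteness just proved. □

## C Proof of Theorem 5.2

By scaling, assume $L=1$.

**Reduction to one block.** Let $0=t_1<\dots<t_N$ be the times at which Ringmaster AGD takes a step, and let $t_{N+1}:=K+1$. Then $\Gamma(\gamma^{(R)})=N$. If $t_l<j<t_{l+1}$, Ringmaster rejected gradient $j$. So the window $[j-\delta^j,j-1]$ contains one of its accepted times, which forces $j-\delta^j\le t_l$.

Let $\gamma$ be admissible, and consider a block $[t_l,t_{l+1})$ on which it is not identically zero. Let $j_0<\dots<j_m$ be its support in this block, and put $x_r:=\gamma_{j_r}$. Then $\widetilde\delta^{j_s}\ge s$, and $j_s\in M_{j_r}$ whenever $s>r$. Hence
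$$
x_r\Big(1+2\sum_{s=r+1}^ms\,x_s\Big)\le1\qquad(0\le r\le m).\tag{15}
$$
Let $U_m$ be the maximum of $\sum_rx_r$ over $x\ge0$ satisfying (15). It suffices to prove $U_m<C_\star$ for every $m$.

Let $S_m$ be the value of the point at which all constraints (15) are tight. By Theorem 4.1 with $\varepsilon=0$, a maximizer either is this point or has a zero coordinate. Deleting a zero coordinate and relabeling only lowers the coefficients in (15), and so gives a feasible point for $m-1$. Thus $U_m\le\max\{S_m,U_{m-1}\}$, with $U_0=1$.

**Bounding $S_m$.** Let $m\ge1$, and put $Y_r:=1/x_r$ at the tight point. Then $Y_m=1$ and $Y_{r-1}=Y_r+2r/Y_r$. In particular, $Y_r\ge Y_{m-1}=2m+1$ for $r\le m-1$. Squaring the recurrence gives
$$4r\le Y_{r-1}^2-Y_r^2\le4r+1\qquad(1\le r\le m-1).$$
Summing these inequalities, we find that for $0\le r\le m-1$,
$$
Y_r^2=6m^2-2\big(r+\tfrac12\big)^2+\zeta_r,\qquad2m+\tfrac32\le\zeta_r\le3m+\tfrac32.\tag{16}
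$$
The function $F(t):=(6-2t^2)^{-1/2}$ is convex on $[0,1]$, so its midpoint sums do not exceed its integral. Therefore
$$
S_m=1+\sum_{r=0}^{m-1}\frac1{Y_r}<1+\frac1m\sum_{r=0}^{m-1}F\Big(\frac{r+1/2}m\Big)\le1+\int_0^1F=C_\star.
$$
Induction gives $U_m<C_\star$, and summing over the $N$ blocks proves the upper bound.

**Sharpness.** Since $\zeta_r=O(m)$ uniformly in $r$, (16) also gives $S_m\to C_\star$. Take $\delta^k=k$ for $0\le k\le K$, which occurs when $K+1$ distinct workers each report once. Ringmaster accepts only the first gradient, so $\Gamma(\gamma^{(R)})=1$. The tight point of (15) with $m=K$ is an admissible schedule with total $S_K$. Letting $K\to\infty$ shows that $C_\star$ cannot be lowered. □
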